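# Exact efficiency bounds for retrospective change-point detection in multivariate linear models with unknown serial dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the p-value of a change-point test can be when its validity must be guaranteed over an unknown stationary Gaussian error law. For a multivariate linear model with arbitrary exogenous predictors and several change-points, a prior inequality is proved in terms of a log-determinant of the lagged second moments of the regression function. A new test is proposed. It keeps its level in finite samples, and its performance is governed by the same functional. When the errors are asymptotically independent at distances $o(N)$, the two bounds give the exact constant for smooth deterministic predictors and for stationary and integrated Gaussian predictors. They also agree up to $o(N)$ for every bounded design and almost every dependence range. For level shifts, the optimal value of $-\log p$ is $\sqrt N/2$ times the nuclear norm of the standardized jump matrix. For kinks it has order $N^{1/4}$. These orders remain optimal when the autocovariances are completely unrestricted.

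## 1. Introduction

This paper is concerned with testing for change-points in a linear model whose errors are serially dependent in an unknown way. We first recall the problem and the known results.

In the simplest case one observes
$$y_n=a+\delta\,\mathbb I(n>\theta N)+\nu_n,\qquad n=1,\dots,N,$$
and tests $\delta=0$. For Gaussian white noise of known variance $\sigma^2$, the likelihood ratio test has
$$-\log p\sim N\theta(1-\theta)\delta^2/(2\sigma^2).$$
By Bahadur's inequality (Bahadur (1971)), no test does better.

For dependent errors, the usual statistics are divided by an estimate of the long-run variance or are self-normalized (Shao and Zhang (2010)). Their level is justified asymptotically, for each fixed error law. Their power can decrease as the break grows (Vogelsang (1999)), and breaks are easily confused with persistent dependence (Diebold and Inoue (2001)). Kim and Perron (2009) compared such tests by approximate Bahadur slopes, which are computed from limiting null distributions rather than from actual error probabilities. Keshavarz, Scott and Nguyen (2018) obtained optimal detection rates when the spectral density is known or can be estimated.

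Preinerstorfer and Pötscher (2016) showed that standard autocorrelation robust tests often have size one or infimal power zero. Pötscher and Preinerstorfer (2018) gave conditions under which some critical value controls the size over all stationary Gaussian errors. Theirs is the setting closest to ours, but they do not determine the best attainable power.

Brodsky and Darkhovsky (2011) observed that the field has many methods and almost no theory of their efficiency. They also called for a serious examination of the low power seen in practice. For multivariate linear models with $\psi$-mixing errors, they proposed a test whose errors of both types are exponentially small in $N$. The constants in their bounds depend on the mixing coefficients, which are unknown in applications.

This paper has three goals:

1) To prove a prior inequality for all tests that are valid without knowledge of the error law, with arbitrary predictors and several change-points.

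2) To construct one test, valid in finite samples, whose performance is described by the functional in this inequality. The test does not know the error spectrum, the coefficients, or the number and positions of the changes.

3) To compute the exact efficiency bound for deterministic and for stochastic predictors.

In the example above, the answer is $|\delta|\sqrt N/(2\sigma)$. Thus the evidence that a level shift can provide grows only as $\sqrt N$, whatever the method.

Several ingredients come from earlier work. A likelihood ratio against one fitted member of a composite null can have expectation at most one under the whole null. This is the "simple case" of Grünwald, Lardy, Hao, Bar-Lev and de Jong (2024), and inequality (B.1) below is a matrix version of their Gaussian scale example. Splitting a dependent sum into residue classes goes back to Hoeffding (1963). Lagged second-moment matrices are used for change detection by Moskvina and Zhigljavsky (2003). Our least favourable spectrum is built from the spectrum of Capon (1969).

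Section 2 gives the model and the assumptions. Section 3 contains the prior inequality. Section 4 presents the method and the exact bounds, and Section 5 the conclusions. The proofs are collected in the Appendix.

## 2. Problem statement and general assumptions

### 2.1. General model

We observe
$$Y(n)=\Pi(\vartheta,n)X(n)+\nu_n,\qquad n=1,\dots,N,\tag{1}$$
where $Y(n),\nu_n\in\mathbb R^M$ and $X(n)\in\mathbb R^K$. The change-points $\vartheta=(\tau_1,\dots,\tau_k)$ satisfy $0=\tau_0<\tau_1<\dots<\tau_{k+1}=N$, and
$$\Pi(\vartheta,n)=a_i\quad\text{for }\tau_{i-1}<n\le\tau_i .$$
The $a_i$ belong to a known closed set $\mathcal B$ of $M\times K$ matrices, which may be the whole space. The null hypothesis is that $\Pi(\vartheta,n)$ equals some constant $\Pi\in\mathcal B$.

The predictors are non-random and may depend on $N$. Random predictors independent of the errors are covered by conditioning. Under the alternative we put
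$$\mu_n=\Pi(\vartheta,n)X(n),\qquad m^\Pi_n=\mu_n-\Pi X(n).$$

Below, $*$ denotes the conjugate transpose, $[x]$ the integer part, and $\langle g\rangle=(2\pi)^{-1}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. The block Toeplitz matrix $\mathcal T_b(g)$ has blocks $\langle e^{i(j-l)\omega}g\rangle$, $1\le j,l\le b$. A stationary sequence has spectral density $g$ if any $b$ consecutive terms have covariance $\mathcal T_b(g)$.

### 2.2. General assumptions

A) *Errors under the null.* The sequence $\nu$ is an arbitrary member of the class $\mathcal G(q,\rho)$. This class consists of the centered stationary Gaussian sequences for which any linear functional of $(\nu_j)_{j\le0}$ and any linear functional of $(\nu_j)_{j>q}$ have correlation at most $\rho$.

Thus $\mathcal G(q,0)$ is the class of $q$-dependent Gaussian sequences, and $\mathcal G=\mathcal G(q,1)$ is the class of all centered stationary Gaussian sequences. The numbers $q$ and $\rho$ may depend on $N$. No bound on the variance or on the spectral density is imposed.

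B) *Errors under the alternative.* Performance is evaluated at centered stationary Gaussian errors with a fixed spectral density $f$ that is Lipschitz and positive definite on the circle. The statistician does not know $f$. We write $\Gamma_b=\mathcal T_b(f)$ and denote the law of the sample by $\mathbf P_\vartheta$.

C) *Growth.* For a known integer $A\ge1$, we have $|X(n)|\le N^A$ and $\|a_i\|\le N^A$.

A statistic $p\in[0,1]$ is a *valid p-value* for $\mathcal G(q,\rho)$ if $\mathbf P_0(p\le\alpha)\le\alpha$ for every $\alpha$ and every null law $\mathbf P_0$. We call $-\log p$ its *evidence*.

The constants in Theorems 1 and 3 depend only on $A,M,K,k,f$, and on $\varepsilon$ where it appears. The symbols $o_P$ and $O_P$ refer to $\mathbf P_\vartheta$.

### 2.3. The information functional

For a sequence $m$ and a window length $b$, let $m^{[j]}\in\mathbb R^{Mb}$ be the column formed by $m_j,\dots,m_{j+b-1}$. A sample of size $N$ contains $n_b=N-b+1$ windows. Define
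$$T_b(m)=\frac1{n_b}\sum_{j=1}^{n_b}m^{[j]}m^{[j]*},\qquad J_b(m)=\log\det\big(I+\Gamma_b^{-1}T_b(m)\big),\qquad \mathcal I_b(m)=\frac{n_b}{2b}J_b(m).\tag{2}$$
For an $L$-periodic sequence, define $T_b^\circ$, $J_b^\circ$ and $\mathcal I_b^\circ$ by the same formulas, using the $L$ windows of one period and $L$ in place of $n_b$.

When the covariance is known, the information in a signal $m$ is the quadratic form $m^*\Gamma_N^{-1}m/2$. We shall see that (2) takes its place when the covariance is unknown.

## 3. Preliminary results: the prior inequality

**Theorem 1.** *Let $q\ge b\log^5N$, $N+q\le L\le3N$ and $\Pi\in\mathcal B$. Let $m^\circ$ be any $L$-periodic sequence that agrees with $m^\Pi$ on $\{1,\dots,N\}$ and satisfies $|m^\circ_n|\le N^{3A}$. There are constants $C,N_0$ such that, with*
$$\mathcal K=\Big(1+\frac{C}{\log\log N}\Big)\Big(\mathcal I^\circ_b(m^\circ)+\frac{CN}{b}\Big),$$
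*every p-value valid for $\mathcal G(q,0)$ satisfies, for $N\ge N_0$ and $t>0$,*
$$\mathbf P_\vartheta\{-\log p\ge\mathcal K+2t\}\le e^{-t}+C\mathcal K/t^2.$$

The proof is in Appendix A.

**Remark 1.** The inequality also holds for every larger null class. In particular, it holds for the errors considered by Brodsky and Darkhovsky (2011), since $q$-dependent Gaussian sequences satisfy their $\psi$-mixing and Cramér conditions.

## 4. Main results

### 4.1. The method and its type 1 error

Let $\phi(\cdot\,;\Gamma)$ be the density of $\mathcal N(0,\Gamma)$. For a signal $m$ and a positive definite $Mb\times Mb$ matrix $\Gamma$, put
$$\ell_j(y)=\log\frac{\phi(y^{[j]}-m^{[j]};\Gamma)}{\phi(y^{[j]};\Gamma+T_b(m))},\qquad E_b(y;m,\Gamma)=\exp\Big(\frac1{\Lambda_b}\sum_{j=1}^{n_b}\ell_j(y)\Big),$$
where
$$\Lambda_b=\min\big\{n_b,\ (b+q)(1+\rho)^{\lceil\log_2(N/b)\rceil}\big\}.$$
Each window is compared with the centered Gaussian law that has the second moments of a randomly placed window of signal plus noise.

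**Theorem 2.** *For all $N$, $b\le N$, $m$, $\Gamma$, and every $\nu\in\mathcal G(q,\rho)$,*
$$\mathbf E\,E_b(\nu;m,\Gamma)\le1.$$

The proof is in Appendix B. The covariance of $\nu$ need not be related to $\Gamma$.

We remove the unknown parameters by averaging. Enumerate as $f_1,f_2,\dots$ the positive definite spectral densities that are trigonometric polynomials with rational coefficients. A *candidate* consists of:

- a window length $b\le N$ and an index $l$;
- a number $k$ of change-points and their positions;
- $k+1$ matrices with entries in $N^{-A-2}\mathbb Z\cap[-N^A,N^A]$.

The last two items define a regression function $\tilde\mu$. Divide the weight $2^{-k-l}$ equally among the candidates with given $k$ and $l$, and denote the resulting weights by $\pi$. The proposed p-value is
$$\hat p=\min(1,1/\mathcal E),\qquad \mathcal E=\sum_{\rm candidates}\pi\ \inf_{\Pi\in\mathcal B}E_b\big(Y-\Pi X;\ \tilde\mu-\Pi X,\ \mathcal T_b(f_l)\big).\tag{3}$$
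Under the null, each infimum is at most its value at the true $\Pi$. By Theorem 2 and Markov's inequality, $\hat p$ is valid for $\mathcal G(q,\rho)$ at every sample size.

### 4.2. Arbitrary predictors

**Theorem 3.** *For every $\varepsilon>0$ there is $C$ such that, with $\mathbf P_\vartheta$-probability at least $1-C/N$, for all $b\le N$,*
$$-\log\hat p\ \ge\ \frac b{\Lambda_b}\Big((1-\varepsilon)\inf_{\Pi\in\mathcal B}\mathcal I_b(m^\Pi)-\frac{CN\log N}b\Big).$$

If $q=o(b)$ and $\rho\log(2N/b)\to0$, then $b/\Lambda_b\ge1-o(1)$. Theorems 1 and 3 then enclose the optimal evidence between two values of the same functional. The upper bound uses windows somewhat shorter than $q$ and a periodic extension. The lower bound uses windows somewhat longer than $q$.

For bounded designs these differences disappear at the scale $N$, without any regularity assumption.

**Corollary 1.** *Let $\mathcal B$ be bounded, let the predictors be bounded uniformly in $n$ and $N$, and let $\rho=0$. For every $\varepsilon>0$ there are exceptional sets $\mathcal Q_N\subset\{1,\dots,N\}$, depending on the alternative, with*
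$$\sum_{q\in\mathcal Q_N}1/q=O(\log\log N)$$
*and the following property. If $1\le q\le N$ and $q\notin\mathcal Q_N$, then every p-value valid for $\mathcal G(q,0)$ satisfies*
$$\mathbf P_\vartheta\{-\log p\le-\log\hat p+\varepsilon N\}\to1.$$

Since $\sum_{q\le N}1/q\sim\log N$, the exceptional ranges have logarithmic density zero. Theorem 3 and Corollary 1 are proved in Appendix C.

For the standard designs, every sufficiently large $q=o(N)$ is allowed, and evidence of smaller order than $N$ can also be found exactly. We call $\mathcal I_N^{\rm opt}$ the *exact evidence* against a null class if every valid p-value satisfies
$$-\log p\le(1+o_P(1))\mathcal I^{\rm opt}_N,\qquad\text{while}\qquad-\log\hat p=(1+o_P(1))\mathcal I^{\rm opt}_N.$$
In that case, test (3) at level $\exp(-(1-\varepsilon)\mathcal I^{\rm opt}_N)$ has power tending to one. Every test at level $\exp(-(1+\varepsilon)\mathcal I^{\rm opt}_N)$ has power tending to zero.

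In the rest of this section the $a_i$ are fixed, and $\tau_i=[\theta_iN]$ with fixed $0=\theta_0<\theta_1<\dots<\theta_{k+1}=1$.

### 4.3. Deterministic predictors

Let $X(n)=F(n/N)$ with $F\in C^\infty[0,1]$. Let $r\ge0$ be the smallest integer, assumed to exist, for which one of the vectors
$$\delta_i=(a_{i+1}-a_i)F^{(r)}(\theta_i),\qquad i=1,\dots,k,$$
is non-zero. Thus $r=0$ corresponds to jumps and $r=1$ to kinks. Put $\gamma=2r+2$, and let $\lambda_1,\dots,\lambda_M$ be the eigenvalues of $f(0)^{-1}\sum_i\delta_i\delta_i^*$.

**Theorem 4.** *Suppose that $\mathcal B$ is bounded or that $F$ is a polynomial. If $N^{1-1/\gamma}\log^7N\le q=o(N)$ and $\rho\to0$, the exact evidence against $\mathcal G(q,\rho)$ is*
$$\mathcal I^{\rm opt}_N=\frac{N^{1/\gamma}}{2\sin(\pi/\gamma)}\sum_{l=1}^M\lambda_l^{1/\gamma}.\tag{4}$$
*For the unrestricted class $\mathcal G$, the same upper bound holds, and*
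$$-\log\hat p\ge\big(\beta(1-\beta)^{-1/\gamma}-o_P(1)\big)\mathcal I^{\rm opt}_N,\qquad\beta=\min_{1\le i\le k+1}(\theta_i-\theta_{i-1}).$$

The proof is in Appendix D. We note three particular cases, with $\sigma^2=f(0)$ when $M=1$.

*1. One level shift.* The exact evidence is $|\delta|\sqrt N/(2\sigma)$, whatever the position of the change. For $\theta=1/2$, passing to the unrestricted class costs at most a factor $\sqrt2$.

*2. Several shifts in a multivariate system.* The exact evidence is
$$\frac{\sqrt N}2\,\big\|f(0)^{-1/2}[\delta_1,\dots,\delta_k]\big\|_1,$$
where $\|\cdot\|_1$ is the nuclear norm. After standardization, the sizes of parallel jumps add in squares, and the sizes of orthogonal jumps add linearly.

*3. A continuous broken trend.* If the slope in $t=n/N$ changes by $\delta$, the exact evidence is $N^{1/4}\sqrt{|\delta|/(2\sigma)}$.

**Remark 2.** For jumps, the spectrum that appears in the proof is that of a random walk with the same quadratic variation as the jumps. Breaks and random-walk coefficients are known to be similar as local alternatives (Elliott and Müller (2006)). Here a stationary approximation of the random walk belongs to the null, and it limits every test.

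### 4.4. Stochastic predictors

Let $(X(n))_{n\ge0}$ be a fixed random sequence independent of the errors. Suppose that its increments form a centered stationary Gaussian sequence with continuous spectral density $f_\nabla$. This covers stationary predictors, integrated predictors and an intercept. Validity is understood conditionally on $X$.

Put $d_i=(a_{i+1}-a_i)X(\tau_i)$ and
$$t_\Pi(\omega)=\sum_{i=1}^{k+1}(\theta_i-\theta_{i-1})(a_i-\Pi)f_\nabla(\omega)(a_i-\Pi)^*+\frac1N\sum_{i=1}^kd_id_i^*.$$

**Theorem 5.** *Suppose that $\mathcal B$ is bounded and that $(a_{i+1}-a_i)f_\nabla\not\equiv0$ for some $i$. If $\log^7N\le q=o(N)$ and $\rho\to0$, the exact evidence against $\mathcal G(q,\rho)$ is*
$$\mathcal I^{\rm opt}_N=\frac N2\min_{\Pi\in\mathcal B}\Big\langle\log\det\Big(I+\frac{f^{-1}t_\Pi}{|1-e^{i\omega}|^2}\Big)\Big\rangle.\tag{5}$$
*For the unrestricted class $\mathcal G$, the same upper bound holds, and $-\log\hat p$ is still of order $N$ in probability.*

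The proof is in Appendix E.

For stationary predictors, the terms $d_id_i^*/N$ vanish in the limit. For integrated predictors they do not, and the optimal exponent is random.

## 5. Conclusions

1. Under unknown serial dependence, the log-determinant (2) replaces the quadratic information of a structural change. It bounds the evidence of every valid test, for arbitrary exogenous predictors.

2. Test (3) has a guaranteed level in finite samples. It attains the bound, including the constant, for the designs of Theorems 4 and 5. At the scale $N$ it does so for every bounded design and almost every dependence range.

3. Changes in the coefficients of stochastic predictors can be established with a type 1 error exponentially small in $N$, uniformly over the null. Changes in the coefficients of smooth deterministic predictors cannot. Their optimal exponent has order $N^{1/(2r+2)}$.

4. For the unrestricted class $\mathcal G$ we have determined the order of the evidence but not its constant. Non-Gaussian errors and lagged dependent variables are not covered.

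# Appendix. Proofs of theorems

We use three published results.

**(S)** (Szegő–Widom theorem; Widom (1976).) If $g$ is a Lipschitz, positive definite matrix function on the circle, then $\log\det\mathcal T_b(g)-b\langle\log\det g\rangle$ is bounded in $b$.

**(H)** (Chen, Dafnis and Paouris (2015), Theorem 1.) Let $(Z_1,\dots,Z_l)$ be centered and jointly Gaussian, with covariance at most $u\cdot\operatorname{diag}(\operatorname{Cov}Z_1,\dots,\operatorname{Cov}Z_l)$. Then, for non-negative measurable $g_j$,
$$\mathbf E\prod_jg_j(Z_j)^{1/u}\le\prod_j\big(\mathbf Eg_j(Z_j)\big)^{1/u}.$$

**(W)** (Warren (1968), in the form given by Goldberg and Jerrum (1995).) A family of $P\ge v$ real polynomials of degree at most $d$ in $v$ variables realizes at most $(8edP/v)^v$ sign vectors in $\{-1,0,1\}^P$.

## A. Proof of Theorem 1

We first fit an autoregressive spectrum to the alternative, and then replace it by the spectrum of a $q$-dependent sequence. The loss in this replacement must be small relative to the information, which may be much less than $N$. The following lemma makes this possible.

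**Lemma 1.** *Let $D$ be an even trigonometric polynomial of degree at most $d$, $d\ge1$, with $e^{-R}\le D\le1$ and $R\ge2$. Let $0<\eta<1$. There is an even trigonometric polynomial $U\ge1/D$ of degree at most $C_0dR^3/\eta$ such that*
$$\langle\log(UD)\rangle\le C_0\big(\operatorname{mes}\{D<3\eta\}+e^{-R}\big),$$
*where $C_0$ is an absolute constant.*

*Proof.* Put $\mathcal S=\{D<\eta\}$ and $\zeta=\eta/(dR^2)$. The polynomial
$$U_1=\sum_{0\le j<\lceil R/\eta\rceil}(1-D)^j$$
satisfies $0\le U_1D\le1$ everywhere, and $U_1D\ge1-e^{-R}$ outside $\mathcal S$.

Let $\kappa$ be proportional to $\big(\sin(s\omega/2)/(s\sin(\omega/2))\big)^{2l}$, where $s=\lceil4\pi/\zeta\rceil$, $l=\lceil2R\rceil+2$ and $\langle\kappa\rangle=1$. Its degree is at most $CR/\zeta$. The ratio inside the power is at least $1/2$ for $|\omega|\le1/s$, and its modulus is at most $\pi/(s|\omega|)$ on $[-\pi,\pi]$. Hence the mass of $\kappa$ outside $[-\zeta,\zeta]$ is at most $s\zeta4^{-l}\le e^{-2R}$.

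Let $\Phi(\omega)$ be the supremum of $1/D$ over the points of $\mathcal S$ within distance $\zeta$ of $\omega$, and zero if there are none. Let $U_2$ be the convolution of $\kappa$ and $\Phi$. Then $U_2D\ge1-e^{-2R}$ on $\mathcal S$. Therefore
$$U=(U_1+U_2)/(1-e^{-R})$$
is an even majorant of $1/D$ of the required degree. Moreover,
$$U_2(\omega)\le e^{-R}+\sup\{1/D(\omega'):\ \omega'\in\mathcal S,\ |\omega'-\omega|\le2\zeta\}.$$
At distance more than $2\zeta$ from $\mathcal S$, this gives $\log(UD)\le Ce^{-R}$. Elsewhere it gives $\log(UD)\le C+\operatorname{osc}(\omega)$, where $\operatorname{osc}(\omega)$ is the oscillation of $\log D$ on $[\omega-2\zeta,\omega+2\zeta]$.

Divide the circle into equal arcs of length between $\eta/(2d)$ and $\eta/d$. Consider an arc $\mathcal A$ within distance $2\zeta$ of $\mathcal S$. Bernstein's inequality gives $|D^{(j)}|\le d^j$, so $D<3\eta$ on $\mathcal A$.

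Enlarge $\mathcal A$ by $2\zeta$ on each side. The enlarged arc has half-length at most $1/d$. On it, the Taylor polynomial $\tilde D$ of degree $l$ at the centre satisfies
$$|D-\tilde D|\le1/(l+1)!\le e^{-R}/2.$$
Thus $1/2\le\tilde D/D\le3/2$. The function $\log\tilde D$ has at most $l$ intervals of monotonicity, and its range has length at most $R+2$. Its total variation is therefore at most $CR^2$, and
$$\int_{\mathcal A}\operatorname{osc}(\omega)\,d\omega\le\operatorname{mes}(\mathcal A)\log3+4\zeta\cdot CR^2\le C\operatorname{mes}(\mathcal A).$$
Summing over these arcs proves the lemma. ∎

*Step 1: the autoregressive spectrum.* Choose $c>0$ with $cI\le f\le c^{-1}I$. Put
$$V=\Gamma_b+T_b^\circ(m^\circ),\qquad G(\omega)=e_\omega^*V^{-1}e_\omega,$$
where $e_\omega$ is the $Mb\times M$ isometry with blocks $b^{-1/2}e^{ij\omega}I$, $j=1,\dots,b$. Then $G$ is a trigonometric polynomial of degree less than $b$, with $G(-\omega)=\overline{G(\omega)}$ and $N^{-C}I\le G\le c^{-1}I$.

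Comparing coefficients, for any $y=(y_1,\dots,y_n)$ extended by zeros we have
$$y^*\mathcal T_n(G)y=\frac1b\sum_{j\in\mathbb Z}y^{[j]*}V^{-1}y^{[j]},\qquad\langle\operatorname{tr}Gf\rangle=\frac1b\operatorname{tr}V^{-1}\Gamma_b\le M.\tag{A.1}$$

The matrices $e_{\omega+2\pi j/b}$, $0\le j<b$, together form a unitary matrix. Fischer's determinant inequality therefore gives $\det V^{-1}\le\prod_j\det G(\omega+2\pi j/b)$. Integrating its logarithm and using (S), we obtain
$$w:=-\langle\log\det(Gf)\rangle\le\big(J_b^\circ(m^\circ)+C\big)/b.\tag{A.2}$$

*Step 2: a $q$-dependent spectrum.* Put $D=\det(cG)$. The function
$$\operatorname{tr}(Gf)-M-\log\det(Gf)$$
is non-negative and is at least $\log(1/D)-C$. By (A.1), its mean is at most $w$. For $\eta=1/\log N$ and large $N$, it follows that
$$\operatorname{mes}\{D<3\eta\}\le Cw/\log\log N.$$

Apply Lemma 1 with $d=Mb$ and $R=C\log N$, and set $g=UD\,G^{-1}$. The matrix $DG^{-1}$ is a constant multiple of the adjugate of $G$. Hence $g$ is a trigonometric polynomial of degree at most $Cb\log^4N\le q$, and it is the spectral density of a member of $\mathcal G(q,0)$. It satisfies $g\ge G^{-1}\ge cI$ and
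$$\langle\log\det(gf^{-1})\rangle=w+M\langle\log(UD)\rangle\le\Big(1+\frac C{\log\log N}\Big)w+\frac CN.\tag{A.3}$$
Let $\mathbf P_0$ be the null law with coefficient $\Pi$ and error spectrum $g$.

*Step 3: the divergence.* On $\{1,\dots,lL\}$, let $Q_l$ be the law of $m^\circ$ plus noise with spectrum $f$. Let $P_l$ be the centered law with spectrum $g$.

The $l$ blocks $\{jL+1,\dots,jL+N\}$, $0\le j<l$, are independent under $P_l$. Under $Q_l$, each has the law of $Y-\Pi X$. Relative entropy with respect to a product measure is superadditive, so
$$l\,\mathrm{KL}(\mathbf P_\vartheta\|\mathbf P_0)\le\mathrm{KL}(Q_l\|P_l).$$
Also,
$$2\,\mathrm{KL}(Q_l\|P_l)=\log\frac{\det\mathcal T_{lL}(g)}{\det\mathcal T_{lL}(f)}+\mathbf E_{Q_l}\,y^*\mathcal T_{lL}(g)^{-1}y-MlL.$$

The inverse of a compression of a positive operator is at most the compression of its inverse. Hence $\mathcal T_{lL}(g)^{-1}\le\mathcal T_{lL}(g^{-1})\le\mathcal T_{lL}(G)$. By (A.1) and the definition of $V$, the expectation above is at most $MlL+O(1)$ as $l\to\infty$ with $N$ fixed.

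Divide by $l$, let $l\to\infty$, and use (S), (A.2) and (A.3). This gives
$$\mathrm{KL}(\mathbf P_\vartheta\|\mathbf P_0)\le\frac L2\langle\log\det(gf^{-1})\rangle\le\mathcal K.$$

*Step 4: change of measure.* Put $\Sigma=\mathcal T_N(g)$ and $m=m^\Pi$. The eigenvalues $x_i$ of $\Sigma^{-1}\Gamma_N$ lie in $(0,c^{-2}]$. Under $\mathbf P_\vartheta$, the log-likelihood ratio has mean and variance
$$\tfrac12\sum_i(x_i-1-\log x_i)+\tfrac12m^*\Sigma^{-1}m,\qquad \tfrac12\sum_i(x_i-1)^2+m^*\Sigma^{-1}\Gamma_N\Sigma^{-1}m.$$
The variance is therefore at most $C\mathcal K$. By Chebyshev's inequality,
$$\mathbf P_\vartheta\{p\le e^{-\mathcal K-2t}\}\le\frac{C\mathcal K}{t^2}+e^{\mathcal K+t}\,\mathbf P_0\{p\le e^{-\mathcal K-2t}\}\le\frac{C\mathcal K}{t^2}+e^{-t}.$$
Theorem 1 is proved.

## B. Proof of Theorem 2

Adding independent white noise keeps $\nu$ in $\mathcal G(q,\rho)$. By Fatou's lemma, we may therefore assume that its finite-dimensional laws are non-degenerate.

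Write $n=n_b$ and put
$$x_j=\Gamma^{-1/2}m^{[j]},\quad z_j=\Gamma^{-1/2}\nu^{[j]},\quad T=\frac1n\sum_jx_jx_j^*,\quad V=I+T,\quad B=I-V^{-1}.$$
Then
$$2\ell_j=\log\det V-z_j^*Bz_j+2x_j^*z_j-|x_j|^2.$$
By stationarity, all the $z_j$ have the same law $\mathcal N(0,S)$. With $R=(S^{-1}+B)^{-1}$, Gaussian integration gives
$$2\log\mathbf Ee^{\ell_j}=\log\det V-\log\det(I+SB)+x_j^*Rx_j-|x_j|^2.$$

A single term of this kind can be positive, but their average cannot. Put $W=(I+B^{1/2}SB^{1/2})^{-1}$. Then $B^{1/2}RB^{1/2}=I-W$ and $T=B^{1/2}VB^{1/2}$, so $\operatorname{tr}RT=\operatorname{tr}V-\operatorname{tr}VW$. Since $\operatorname{tr}T=\operatorname{tr}V-Mb$, we obtain
$$\frac2n\sum_j\log\mathbf Ee^{\ell_j}=\log\det(VW)-\operatorname{tr}(VW)+Mb\le0.\tag{B.1}$$
The last step is the inequality $\log x\le x-1$, applied to the positive eigenvalues of $VW$.

It remains to prove that
$$\mathbf E\prod_je^{\ell_j/\Lambda}\le\prod_j\big(\mathbf Ee^{\ell_j}\big)^{1/\Lambda}\tag{B.2}$$
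for each of the two numbers $\Lambda$ in the definition of $\Lambda_b$. For $\Lambda=n$, this is Hölder's inequality.

For the second number, split the indices $j$ into residue classes modulo $b+q$. Each class contains at most $\lceil N/b\rceil$ windows, at mutual distances greater than $q$. Divide a class into an earlier and a later half. By assumption A), the joint covariance is at most $1+\rho$ times the block diagonal matrix formed by the covariances of the two halves.

Repeating this division shows that (H) applies within each class, with $u=(1+\rho)^{\lceil\log_2(N/b)\rceil}$. Hölder's inequality across the $b+q$ classes, followed by (H) within each class, gives (B.2) for $\Lambda=(b+q)u$. Together with (B.1), this proves Theorem 2.

## C. Proofs of Theorem 3 and Corollary 1

Choose $f_l$ with $f\le f_l\le(1+\varepsilon)f$, and fix $b$. Take the candidate with these $b$ and $l$, the true change-points, and the nearest grid coefficients. Its weight is at least $N^{-C}$, and $\max_n|\mu_n-\tilde\mu_n|\le CN^{-2}$.

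Use the notation of Appendix B with $\Gamma=\mathcal T_b(f_l)$ and $m=\tilde\mu-\Pi X$. Let $H$ and $Z$ be the matrices with columns $x_j/\sqrt n$ and $z_j/\sqrt n$. At the argument $y=m+\nu$,
$$\frac2n\sum_j\ell_j(y)=\log\det V+\Delta,\qquad\Delta=\operatorname{tr}B+2\operatorname{tr}(Z^*V^{-1}H)-\operatorname{tr}(Z^*BZ).$$
Here $\Delta$ is the average of the variables
$$\Delta_j=x_j^*V^{-1}x_j+2x_j^*V^{-1}z_j-z_j^*Bz_j.$$

*A fixed $\Pi$.* Let $0<s\le1/2$. The function $e^{-s\Delta_j/2}$ is convex in $z_j$, and $\operatorname{Cov}z_j\le I$. Its expectation can only increase if $z_j$ is replaced by a standard Gaussian vector. Since $0\le B\le I$ and $V\ge I$,
$$\log\mathbf Ee^{-s\Delta_j/2}\le\frac{s\operatorname{tr}B}{2(1-s)}+\Big(\frac{s^2}{2(1-s)}-\frac s2\Big)x_j^*V^{-1}x_j.$$
The average of $x_j^*V^{-1}x_j$ is $\operatorname{tr}B$. Hölder's inequality gives $\mathbf Ee^{-s\Delta/2}\le\exp(2s^2\operatorname{tr}B)$, and hence
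$$\mathbf P_\vartheta\{\Delta<-4s\operatorname{tr}B-2x/s\}\le e^{-x},\qquad x>0.\tag{C.1}$$

*Uniformity in $\Pi$.* The variable $\Delta$ depends on $\Pi$ only through $B$ and $V^{-1}H$. Both matrices have operator norm at most one. Their entries are ratios of polynomials in $\Pi$ of degree at most $CN$, with positive denominator $\det V$.

Compare each entry with every multiple of $N^{-5}$ in $[-1,1]$. By (W), these comparisons divide $\mathcal B$ into at most $N^C$ classes. Within a class, each entry varies by at most $N^{-5}$.

Apply (C.1) with $x=C\log N$ to one representative of each class, for each $b$. With probability at least $1-C/N$, all these bounds hold and $\sum_n|\nu_n|^2\le N^2$. The Frobenius norm of $Z$ is then at most $CN$. Consequently, $\Delta$ and $\operatorname{tr}B$ vary by $O(1)$ within a class.

The actual argument of $\ell_j$ is $m+\nu+(\mu-\tilde\mu)$. The last term changes $Z$ by $O(N^{-3/2})$ in Frobenius norm, so it changes $\Delta$ by $O(1)$. Since $\operatorname{tr}B\le\log\det V$, we obtain, simultaneously for all $\Pi$ and $b$,
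$$\frac2n\sum_j\ell_j(Y-\Pi X)\ge(1-4s)\log\det V-C\log N.$$

Finally,
$$\log\det V\ge J_b(m)/(1+\varepsilon),\qquad |J_b(m)-J_b(m^\Pi)|\le C.$$
The first inequality follows from $\Gamma\le(1+\varepsilon)\Gamma_b$. The second holds because $\log(1+x^2)$ is Lipschitz and each of the at most $Mb$ singular values moves by $O(N^{-3/2})$.

The weight of the candidate costs at most $C\log N$, which is absorbed because $\Lambda_b\le n$. Taking $s$ small and renaming $\varepsilon$ proves Theorem 3.

*Proof of Corollary 1.* Here constants may also depend on the bounds for $X$ and $\mathcal B$. Let $\varepsilon<1$. Pad $m^\Pi$ with zeros to length $L=[(1+\varepsilon)N]$ and repeat it periodically.

For $b=o(N)$, the matrices $T_b^\circ$ and $T_b$ differ by at most $Cb(\varepsilon+b/N)$ in nuclear norm. The same bound therefore holds for $|J_b^\circ-J_b|$, with $C$ independent of $\varepsilon$. Put
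$$\chi(b)=\min_{\Pi\in\mathcal B}b^{-1}\log\det(\Gamma_b+T_b^\circ)-\langle\log\det f\rangle.$$
This function is bounded. By (S), it equals $\min_\Pi J_b^\circ/b+O(1/b)$. It is also non-increasing, because the matrices $\Gamma_b+T_b^\circ$ are nested block Toeplitz matrices, whose successive prediction error covariances decrease.

Let $u=\lceil\log^5N\rceil$, and suppose that $u^i\le q<u^{i+1}$ with $i\ge2$ and $u^{i+3}\le N$. Apply Theorem 1 with $b=u^{i-1}$ and Theorem 3 with $b=u^{i+2}$. With probability tending to one,
$$-\log p\le-\log\hat p+\tfrac N2\big(\chi(u^{i-1})-\chi(u^{i+2})\big)+C\varepsilon N.$$

By monotonicity, the difference in parentheses exceeds $\varepsilon$ for at most $C/\varepsilon$ values of $i$. Let $\mathcal Q_N$ consist of the corresponding intervals $[u^i,u^{i+1})$ and the boundedly many intervals excluded at the two ends. The sum of $1/q$ over each interval is $O(\log\log N)$. Renaming $\varepsilon$ completes the proof.

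## D. Proof of Theorem 4

### D.1. Evaluation of the log-determinant

Changing $f$ within factors $1\pm\varepsilon$ changes $J_b$, (4) and (5) by factors $1+O(\varepsilon)$. When evaluating $J_b$, we may therefore assume that $f$ is a trigonometric polynomial.

Let $\nabla$ map a window to its differences of order $s=\gamma/2$. Put $b'=b-s$ and $\varphi=|1-e^{i\omega}|^\gamma f$, so that $\nabla\Gamma_b\nabla^*=\mathcal T_{b'}(\varphi)$. For $T\ge0$, define
$$\Psi(T)=\log\det\big(I+\mathcal T_{b'}(\varphi)^{-1}T\big).$$
This function is increasing and subadditive, and $\Psi(aT)\le a\Psi(T)$ for $a\ge1$. We need three further facts.

First, for polynomially bounded signals,
$$J_b=\Psi(\nabla T_b\nabla^*)+O(\log N).\tag{D.1}$$
Indeed, passing to differences compresses $\Gamma_b^{-1/2}T_b\Gamma_b^{-1/2}$ to a subspace of codimension $Ms$, and the eigenvalues interlace.

Second, let $t\ge0$ be a trigonometric polynomial of bounded degree and bounded norm. Let $\omega_j$ run over the odd multiples of $\pi/b'$ in $(-\pi,\pi]$. Then
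$$\Psi(\mathcal T_{b'}(t))=\sum_j\log\det\big(I+\varphi^{-1}t\big)(\omega_j)+O(\log N).\tag{D.2}$$
To see this, note that $\mathcal T_{b'}(\varphi)$ and $\mathcal T_{b'}(\varphi+t)$ differ by matrices of bounded rank from the skew-circulant matrices with the same symbols. The matrix $\nabla$ contains a triangular square block whose inverse has norm at most $b^s$, and $\varphi(\omega_j)\ge cb^{-\gamma}I$. Hence all four matrices have eigenvalues in $[N^{-C},N^C]$. Interlacing gives (D.2).

Third, for $T\ge0$ and $0<\lambda\le1$,
$$\Psi(T)\le\Psi(\lambda I)+\operatorname{tr}T/\lambda\le Cb\lambda^{1/\gamma}+C\log N+\operatorname{tr}T/\lambda.\tag{D.3}$$
The first inequality follows from $\Psi(T)\le\Psi(\lambda I+T)$ and concavity. The second follows from (D.2) by comparison with an integral.

### D.2. Smooth predictors

Put $h=N^{1-1/\gamma}$ and $n=n_b$. Suppose that $b/(h\log N)\to\infty$ and $b\le\beta'N$, with $\beta'<\beta$ fixed. We claim that, uniformly for bounded $\Pi$,
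$$J_b(m^\Pi)\sim\frac{2b}N\Big(\frac Nn\Big)^{1/\gamma}\mathcal I^{\rm opt}_N.\tag{D.4}$$

The sequence $m^\Pi$ consists of samples of a piecewise smooth function $m(x)$, $x\in[0,1]$. By the definition of $r$, the function
$$m(x)-\sum_i\delta_i\,(x-\theta_i)^r\,\mathbb I(x>\theta_i)/r!$$
has a Lipschitz $r$-th derivative. The differences of $m^\Pi$ of order $s=r+1$ therefore equal $u+v$, where
$$u=N^{-r}\sum_i\delta_i\psi_i,\qquad \max_j|v_j|\le CN^{-s}.$$
Each $\psi_i$ is a bounded scalar sequence with sum one, supported on a bounded number of points adjacent to $\tau_i$.

For large $N$, a window meets at most one of these supports, and every possible overlap occurs among the windows. The second-moment matrix of the windows of $u$ is thus exactly $\mathcal T_{b'}(t)$, where
$$t(\omega)=\frac Nn\,h^{-\gamma}\sum_i\delta_i\delta_i^*\,\Big|\sum_j\psi_i(j)e^{-ij\omega}\Big|^2.$$

The corresponding matrix for $v$ has trace at most $CbN^{-\gamma}\le Ch^{-\gamma}$. Apply (D.3) with $\lambda=\eta h^{-\gamma}$, and let $\eta\to0$ after $N\to\infty$. The value of $\Psi$ at this matrix is $o(b/h)$. For each window,
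$$(u+v)(u+v)^*\le(1+\eta)uu^*+(1+\eta^{-1})vv^*,$$
and the same inequality holds with $u$ and $u+v$ interchanged. With (D.1), this gives
$$J_b(m^\Pi)=(1+o(1))\Psi(\mathcal T_{b'}(t))+o(b/h).$$

In the variable $x=h\omega$, the sum in (D.2) is a Riemann sum with mesh $2\pi h/b'\to0$. Its terms are bounded by $M\log(1+C|x|^{-\gamma})$, which is integrable and decreasing in $|x|$. Hence
$$J_b(m^\Pi)\sim\frac b{2\pi h}\sum_l\int_{\mathbb R}\log\Big(1+\frac Nn\lambda_l|x|^{-\gamma}\Big)dx.$$
The identity $\int_{\mathbb R}\log(1+\lambda|x|^{-\gamma})\,dx=2\pi\lambda^{1/\gamma}/\sin(\pi/\gamma)$ now gives (D.4).

If $F$ is a polynomial, changing $\Pi$ changes the matrix of windows by a matrix of bounded rank. Interlacing of singular values gives $J_b(m^\Pi)\ge J_b(m^{a_1})-C\log N$ for all $\Pi$. Under either assumption of the theorem, (D.4) therefore holds for $\inf_{\Pi\in\mathcal B}J_b(m^\Pi)$.

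*Upper bound.* Take $\Pi=a_1$, $L=[(1+\varepsilon)N]$ and $b=[q/\log^5N]$. Close $m(x)$ into a function of period $L/N$ by inserting a polynomial that matches the derivatives up to order $r$ at both ends. This creates no new jump in these derivatives.

The proof of (D.4) then applies with $n=L$ and gives
$$\mathcal I_b^\circ\sim(1+\varepsilon)^{1-1/\gamma}\mathcal I^{\rm opt}_N.$$
Also $N/b=o(\mathcal I^{\rm opt}_N)$. Apply Theorem 1 and let $\varepsilon\to0$. The resulting bound holds for $\mathcal G(q,\rho)$ and for $\mathcal G$, since both contain $\mathcal G(q,0)$.

*Lower bound.* For $\mathcal G(q,\rho)$, take
$$b=\big\lceil N\max\big(\sqrt{q/N},\,\rho\big)\big\rceil.\tag{D.5}$$
Then $b=o(N)$, $q=o(b)$ and $\rho\log(2N/b)\to0$. Thus $\Lambda_b\le(1+o(1))b$, and Theorem 3 with (D.4) gives $-\log\hat p\ge(1-o_P(1))\mathcal I^{\rm opt}_N$.

For $\mathcal G$, take $b=[\beta'N]$, use $\Lambda_b\le n_b$, and let $\beta'\uparrow\beta$. Theorem 4 is proved.

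## E. Proof of Theorem 5

With probability tending to one, $|X(n)|\le N$ for all $n\le N$. The constants in Theorems 1 and 3 do not depend on the design, so both theorems apply conditionally on $X$. Also $d_i=O_P(\sqrt N)$.

We use Subsection D.1 with $\gamma=2$. Let $b=o(N)$ and $b/\log N\to\infty$. We have
$$m^\Pi_{j+1}-m^\Pi_j=v_j+\sum_id_i\,\mathbb I(j=\tau_i),\qquad v_j=(\Pi(\vartheta,j+1)-\Pi)(X(j+1)-X(j)).$$
The matrix $\nabla T_b\nabla^*$ has three parts.

- The isolated terms contribute exactly $\mathcal T_{b'}\big(n_b^{-1}\sum_id_id_i^*\big)$ for large $N$.
- The sequence $v$ contributes a matrix whose entries have variance $O(1/N)$. This follows from the Gaussian fourth-moment formula and the square summability of the autocovariances. Its expectation differs from the Toeplitz matrix of the first sum in $t_\Pi$ by $O(b^{3/2}/N)$ in Frobenius norm.
- The cross terms have squared Frobenius norm at most
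$$CN^{-2}\,b\sum_i|d_i|^2\sum_{|j|\le b}|v_{\tau_i+j}|^2=O_P(b^2/N).$$

The nuclear norm is at most $\sqrt{Mb}$ times the Frobenius norm. Therefore
$$\|\nabla T_b\nabla^*-\mathcal T_{b'}(t_\Pi)\|_1=O_P\big(b\sqrt{b/N}\big)=o_P(b).$$
This holds uniformly over $\mathcal B$, because the matrix on the left is a quadratic polynomial in $\Pi$.

Monotonicity and subadditivity give $|\Psi(T)-\Psi(T')|\le\Psi(|T-T'|)$. By (D.3), a perturbation of nuclear norm $\varepsilon b$ thus changes $\Psi$ by at most $C\sqrt\varepsilon\,b+C\log N$. We may consequently replace $\nabla T_b\nabla^*$ by $\mathcal T_{b'}(t_\Pi)$, and approximate $f_\nabla$ uniformly by its Fejér means. Then (D.1) and (D.2) give
$$J_b(m^\Pi)=b\,\langle\log\det(I+\varphi^{-1}t_\Pi)\rangle+o_P(b),\tag{E.1}$$
uniformly over $\mathcal B$. The Riemann sums here converge uniformly for bounded $\Pi$ and $d_i/\sqrt N$, because their terms are equicontinuous away from zero and bounded by $M\log(1+C\omega^{-2})$.

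By assumption, the first sum in $t_\Pi$ is not identically zero for any $\Pi$. Since $\mathcal B$ is compact, $\mathcal I^{\rm opt}_N\ge cN$ for some $c>0$.

*Lower bound.* For $\mathcal G(q,\rho)$, use Theorem 3, (E.1) and the window length (D.5).

For $\mathcal G$, use $\Lambda_b\le n_b$. There is $c'>0$ such that, for every sequence $b=o(N)$ with $b/\log N\to\infty$, we have $-\log\hat p\ge c'b$ with probability tending to one. This implies $N/(-\log\hat p)=O_P(1)$.

*Upper bound.* Take the minimizing $\Pi$ in (5), $L=[(1+\varepsilon)N]$ and $b=[q/\log^5N]$. Close the period by linear interpolation from $m^\Pi_N$ to $m^\Pi_1$. The inserted increments have sum of squares $O_P(1)$.

The windows that are not contained in the original sample therefore contribute to $\nabla T_b^\circ\nabla^*$ a non-negative matrix of trace $O_P(b^2/N)$. The remaining windows contribute $(n_b/L)\nabla T_b\nabla^*$. By (D.1) and (D.3), $J_b^\circ\le J_b+o_P(b)$, and so
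$$\mathcal I_b^\circ\le(1+\varepsilon)\mathcal I^{\rm opt}_N+o_P(N).$$
Apply Theorem 1 and let $\varepsilon\to0$. Theorem 5 is proved.
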